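# A Short Proof of the Regret Bound for Infinitely Many-Armed Bandits with Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent draws arms from an infinite pool and learns the exact value of each arm on its first pull. The largest possible value is unknown. David and Shimkin showed that sampling a suitable number of arms and then keeping the best gives regret of optimal order, under a growth condition on the tail of the value distribution. We give a short proof of their upper bound, with the same algorithm and hypotheses and a smaller constant. The gap of the best sampled arm is written as a function of one exponential random variable, after which a single elementary integral gives the bound. The argument also covers their anytime algorithm.

**Keywords:** Many-armed bandits · Regret minimization · Order statistics

## 1 Introduction

In the infinitely many-armed bandit problem with deterministic rewards, each arm has a fixed value, drawn independently from a common distribution. At every step the agent either tries a new arm or returns to one it has already seen. New arms are poor on average, but trying more of them improves the best arm on hand. The question is how many to try.

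Bandits with infinitely many arms were studied by Berry et al. [1] for Bernoulli rewards, and by Wang, Audibert and Munos [9] for value distributions with polynomial tails. For deterministic rewards, David and Shimkin [4] gave a lower bound and algorithms that match it up to logarithmic factors. The main theorem of their subsequent paper [5, Theorem 2] removes these factors, and it is the subject of this note. More recently, Osband [7, Section 4.4] gave a very short regret bound for a policy that samples until a prescribed threshold is exceeded. That threshold is set from a known maximal value, so the argument does not yield the theorem of [5].

The only earlier proof of the theorem that we know is the original one. It divides the range of the best arm's gap into cells and bounds the probability of each cell by a tail probability. It then passes through a chain of sums that ends in a geometric series. We retain its split of the regret into exploration and exploitation, and replace the cells and sums by

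$$E[\alpha^Z]=\frac{1}{1-\ln\alpha},\qquad 1\le\alpha<e,$$

where $Z$ is a standard exponential variable.

The representation that leads to this integral is classical. It is the simplest case of Rényi's representation of order statistics [8], which Boucheron and Thomas [3] used to obtain non-asymptotic inequalities. The law of the quantile of the best sample is also familiar in random search; see, for example, [6]. Our contribution is its application to this theorem. We verify the case we need in one line, so the proof depends on no cited result.

Section 2 sets out the model, and Section 3 states and proves the theorem. Section 4 gives two further consequences of the argument, and Section 5 concludes.

## 2 Model Formulation and Lower Bound

Let $\mu_1,\mu_2,\dots$ be the i.i.d. values of the arms, in the order in which they are first sampled. Let $\mu^*<\infty$ be the supremum of their support, and let $r(t)$ be the value of the arm pulled at time $t$.

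**Definition 1.** *The regret after $n$ steps is*

$$\mathit{regret}(n)=E\Big[\sum_{t=1}^n\big(\mu^*-r(t)\big)\Big].$$

We use the following notation, largely that of [5].

- The *gap* of arm $i$ is $\mu^*-\mu_i$. Its distribution function is $H$ and its mean is $g$. The smallest gap among the first $N$ arms is $G_N$.

- The *tail function* is $D_0(\epsilon)=\inf\{x\ge0:H(x)\ge\epsilon\}$, for $0\le\epsilon\le1$. Since $H$ is non-decreasing and right-continuous, for every $x\ge0$ we have
$$D_0(\epsilon)>x\iff \epsilon>H(x).\tag{1}$$

- The agent is given a non-decreasing function $D:[0,1]\to[0,\infty)$ with $D\ge D_0$, and computes
$$\epsilon^*(n)=\sup\{\epsilon\in(0,1]:nD(\epsilon)\le1/\epsilon\}.\tag{2}$$
By monotonicity of $D$, we have $\epsilon^*(n)>0$, and the inequality in (2) holds for every $0<\epsilon<\epsilon^*(n)$.

The growth condition of [5] is as follows.

**Assumption 1.** *There are constants $M>1$ and $1\le\alpha<e$ such that*

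$$D(\epsilon)\le MD(\epsilon_0)\,\alpha^{\epsilon/\epsilon_0}\qquad\text{whenever }0<\epsilon_0\le\epsilon\le1.$$

The benchmark for the regret is $1/\epsilon^*(n)$. This is the order of the lower bound of [4] when $D$ is within a constant factor of $D_0$; see [5, Corollary 1]. The lower bound plays no part in our proofs.

*Remark 1.* The upper bounds in [5] tacitly use the normalization $g\le1$, which holds, for instance, for values in $[0,1]$. It enters in Equation (10) there, where each new arm is charged one unit of regret. Some normalization is necessary. For values uniform on $[0,L]$, take $D(\epsilon)=L\epsilon$, $M=\alpha=2$ and $n=2$. The first pull alone costs $L/2$, whereas the bound (4) below grows only as $\sqrt L$. We therefore keep $g$ explicit.

## 3 Optimal Sample Size

The algorithm under study explores for a fixed number of steps and then commits.

> **Algorithm 1 (the OSR algorithm of [5]).**
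> 1. Given $D$ and the horizon $n$, set $N=\lfloor1/\epsilon^*(n)\rfloor+1$.
> 2. Sample $N$ new arms, stopping early if the horizon is reached.
> 3. Pull the best of them at all remaining steps.

**Theorem 1.** *Let Assumption 1 hold and let $n>1$. Then Algorithm 1 satisfies*

$$\mathit{regret}(n)\le\Big(g+\frac{M}{1-\ln\alpha}\Big)\frac1{\epsilon^*(n)}+g.\tag{3}$$

*In particular, for $g\le1$ it satisfies the bound of [5, Theorem 2],*

$$\mathit{regret}(n)\le\Big(1+Me\frac{\alpha}{e-\alpha}\Big)\frac1{\epsilon^*(n)}+1.\tag{4}$$

Neither $H$ nor $D$ is required to be continuous.

*Example 1.* For values uniform on $[0,1]$, take $D(\epsilon)=\epsilon$, so that $1/\epsilon^*(n)=\sqrt n$. Since $x\le e^{x/e}$, Assumption 1 holds with $\alpha=e^{1/e}$ and $M=1.01$. Using only $g\le1$, the bound (3) gives $2.6\sqrt n+1$, against $4.1\sqrt n+1$ in [5].

**Proof of Theorem 1:** Let $Z$ be exponential with mean one, and put $U=1-e^{-Z/N}$. Then $NU\le Z$, and $P(U>u)=(1-u)^N$ for $0\le u\le1$. The variable $D_0(U)$ has the same law as $G_N$, because by (1), for $x\ge0$,

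$$P\big(D_0(U)>x\big)=P\big(U>H(x)\big)=\big(1-H(x)\big)^N=P(G_N>x).$$

We have $D_0(u)\le D(u)\le MD(1/N)\,\alpha^{Nu}$ on all of $[0,1]$, by Assumption 1 for $u\ge1/N$ and by monotonicity for $u<1/N$. Hence

$$E[G_N]=E[D_0(U)]\le MD(1/N)\,E[\alpha^{Z}]=\frac{M\,D(1/N)}{1-\ln\alpha}.\tag{5}$$

The choice of $N$ gives $1/N<\epsilon^*(n)$. For $\epsilon$ strictly between these two numbers, $nD(1/N)\le nD(\epsilon)\le1/\epsilon$. Letting $\epsilon\uparrow\epsilon^*(n)$, we get

$$nD(1/N)\le1/\epsilon^*(n).\tag{6}$$

The algorithm samples at most $N$ new arms, and each later pull has gap $G_N$. So $\mathit{regret}(n)\le gN+nE[G_N]$, and (3) follows from (5), (6) and $N\le1/\epsilon^*(n)+1$. Finally, $\ln\alpha\le\alpha/e$ gives $\frac1{1-\ln\alpha}\le\frac e{e-\alpha}\le\frac{e\alpha}{e-\alpha}$, which yields (4). □

## 4 Extensions

The same argument handles an unspecified horizon and values of $\alpha$ beyond $e$. In this section we take $g\le1$.

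### 4.1 Anytime Algorithm

When the horizon is unknown, the sample size is allowed to grow with time.

> **Algorithm 2 (the AT-OSR algorithm of [5]).** At each time $t\ge1$:
> 1. Set $N_t=\lfloor1/\epsilon^*(t)\rfloor+1$.
> 2. If fewer than $N_t$ arms have been sampled, sample a new one. Otherwise, pull the best arm seen so far.

The next bound implies [5, Theorem 3], by the same comparison of constants as above.

**Theorem 2.** *Let Assumption 1 hold and let $n>1$. Then Algorithm 2 satisfies*

$$\mathit{regret}(n)\le\frac{M}{1-\ln\alpha}\sum_{t=2}^n\frac1{t\,\epsilon^*(t)}+\frac1{\epsilon^*(n)}+1.$$

**Proof:** Since $N_t$ is non-decreasing, at most $N_n$ arms are sampled by time $n$. Their first pulls cost at most $\sum_{i\le N_n}(\mu^*-\mu_i)$, whose mean is at most $1/\epsilon^*(n)+1$. Every other pull occurs at a time $t\ge2$ when at least $N_t$ arms have been seen, so its gap is at most $G_{N_t}$. By (5) and (6), with $t$ in place of $n$,

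$$E[G_{N_t}]\le\frac{M}{1-\ln\alpha}\cdot\frac1{t\,\epsilon^*(t)}.$$

Summing over $t$ completes the proof. □

### 4.2 Larger Growth Constants

For $\alpha\ge e$, David and Shimkin suggest modifying the algorithm [5, Remark 1]. If only the order of the regret matters, no modification is needed. For any $\alpha\ge1$, the inequality in Assumption 1 with $\epsilon_0=\epsilon/2$ gives the doubling condition below, with $K=M\alpha^2$.

**Theorem 3.** *Suppose that $D(\epsilon)\le KD(\epsilon/2)$ for all $0<\epsilon\le1$, where $K>1$, and put $\tau=\log_2K$. Then, for $n>1$, Algorithm 1 satisfies*

$$\mathit{regret}(n)\le\big(2+K\,\Gamma(1+\tau)\big)\frac1{\epsilon^*(n)}+1.$$

**Proof:** We use the standard passage from doubling to polynomial growth (compare [2, Chapter 2]). Given $u\in[0,1]$, let $k\ge0$ be the least integer with $2^{-k}u\le1/N$. Either $k=0$ or $2^{k-1}<Nu$, so

$$D(u)\le K^kD(1/N)\le\big(1+K(Nu)^\tau\big)D(1/N).$$

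Take $U$ and $Z$ as in the proof of Theorem 1. Since $NU\le Z$ and $E[Z^\tau]=\Gamma(1+\tau)$,

$$E[G_N]=E[D_0(U)]\le\big(1+K\,\Gamma(1+\tau)\big)D(1/N).$$

Now apply $\mathit{regret}(n)\le N+nE[G_N]$ together with (6), whose derivation did not use Assumption 1. □

## 5 Conclusion and Discussion

The regret bound of David and Shimkin follows from one identity in law and one exponential moment. In this form, their condition $\alpha<e$ is exactly the condition for $E[\alpha^Z]$ to be finite. Dispensing with the partition into cells also lowers the exploitation constant from $Me\alpha/(e-\alpha)$ to $M/(1-\ln\alpha)$, a gain of at least a factor $\alpha$.

We have not revisited the lower bound or the model with non-retainable arms. As in [5], the agent must be given an upper bound on the tail function.
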